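# H∞ Adaptive Filtering with Finite Memory: Sharp Limits under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LMS algorithm has energy gain one from disturbances to prediction errors. We ask how much of this guarantee survives when each prediction may use only the last $L$ observations. We consider two or more weights and the worst case over bounded inputs whose Gram matrices, on consecutive blocks of $T$ samples, lie between $\alpha I$ and $\kappa\alpha I$, where $\kappa>1$. The learning rate $\mu$ and the bound $\bar h$ on the squared input norms satisfy $\mu\bar h<1$. The lower bounds need a mild compatibility condition on these constants.

If the inputs arrive in real time, no finite-memory filter, linear or not, has gain one. The least excess energy gain is $\left(\frac{\kappa-1}{\kappa+1}\right)^{(2+o(1))L/T}$ as $L\to\infty$. If the inputs of the current block are known in advance, gain one is attained with finite memory. The shortest such memory is asymptotic to $\frac{\pi}{2}T\sqrt{\kappa/(1-\mu\bar h)}$ as $\kappa\to\infty$ with $\mu\bar h$ and $\bar h/\alpha$ fixed, even if the whole input is known.

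## 1. INTRODUCTION

An adaptive filter in an uncertain environment should not amplify disturbances, and it should discard observations that are out of date. The LMS algorithm meets the first requirement in the best possible way, since it is H∞ optimal with energy gain one [2]. However, its predictions generally depend on the entire past. Hassibi and Kailath [1] sought to meet both requirements by posing the H∞ problem on a sliding window, and they proposed a finite-memory version of LMS with optimal gain one. They also stressed that useful bounds should rest on simple prior knowledge of the inputs.

This paper determines how far that program can be carried when the prior knowledge is persistent excitation. We optimize over all predictors that depend only on a window of observations. The answer turns on whether the inputs can be previewed, as they can when a training sequence is used. Without preview, gain one is out of reach, and we find the exact exponential rate at which it can be approached. With preview, gain one is attainable, and we find the required memory, including its leading constant for ill-conditioned inputs.

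Limited-memory filters built from restarted estimators go back to Jazwinski [3]. Finite-window H∞ filters and smoothers for a given state-space model and a given window are designed in [4, 5]. We know of no earlier characterization of the window needed to match the unrestricted optimum.

The closest lower bound is that of Chitour, Mason and Prandi [6]. They find the worst decay rate of the gradient algorithm under persistent excitation, up to constants in fixed dimension. The bounds below hold for every algorithm and have no dimension-dependent constants. A contrast between $\kappa$ and $\sqrt\kappa$, and rotating examples, also appear in time-varying first-order optimization [7], under a different criterion.

## 2. ROBUSTNESS AND FINITE MEMORY

All quantities are real, and $|x|_A^2=x^TAx$. We observe

$$d_i=h_i^Tw+v_i,\qquad i\ge0,$$

where the $h_i\in\mathbb R^n$ are inputs, $w$ is an unknown weight vector and the $v_i$ are arbitrary disturbances. A predictor issues $\hat z_i$ before $d_i$ is seen, and its error is $e_i=h_i^Tw-\hat z_i$. The initial guess for $w$ is zero.

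**Definition 1 (Level and Memory)** *A predictor has level $\gamma$ on an input sequence if, for all $N$, $w$ and $v$,*

$$\sum_{i<N}e_i^2\le\gamma^2\Big(\mu^{-1}|w|^2+\sum_{i<N}v_i^2\Big).\tag{1}$$

*It has memory $L\ge1$ if, for each input sequence, $\hat z_i$ is a Borel function of $d_{i-L},\dots,d_{i-1}$. This function may be nonlinear and may vary with $i$. Negative indices are omitted.*

Such a predictor has a guarantee on every window at once. Setting the disturbances before time $s-L$ to zero does not change $e_s,\dots,e_t$, so (1) gives

$$\sum_{i=s}^te_i^2\le\gamma^2\Big(\mu^{-1}|w|^2+\sum_{i=s-L}^tv_i^2\Big).$$

This is the sliding-window criterion of [1], with the disturbance window extended to cover the observations that the predictions use.

### 2.1. Problem Formulations

Block $k$ consists of the times $kT\le i<(k+1)T$. Let $\mathcal H$ be the set of input sequences with

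$$|h_i|^2\le\bar h\ \text{ for all }i,\qquad \alpha I\preceq\sum_{i\in\text{block }k}h_ih_i^T\preceq\beta I\ \text{ for all }k.\tag{2}$$

Throughout, $n\ge2$, $0<\alpha<\beta$ and $0<\mu\bar h<1$. Write

$$\kappa=\frac\beta\alpha,\qquad \rho=\frac{\kappa-1}{\kappa+1}=\cos\theta,\qquad 0<\theta<\frac\pi2 .$$

For the lower bounds only, we need the compatibility condition

$$\bar h\le\frac{\alpha+\beta}2,\qquad T\ge n+\frac{\beta+(n-1)\alpha}{\bar h}.\tag{3}$$

This condition is mild. Every input in (2) has $|h_i|^2\le\beta$. Also, by taking traces, a block can have the eigenvalue $\beta$ only if $T\ge(\beta+(n-1)\alpha)/\bar h$.

With unlimited memory, the optimal level on $\mathcal H$ is one, and LMS attains it [1, 2]. We study two finite-memory problems.

**Problem 1 (Real-Time Inputs)** *Let $\hat z_i$ depend on the inputs only through $h_0,\dots,h_i$. Find the infimum $\gamma_L$ of the levels that one predictor with memory $L$ can have on all of $\mathcal H$.*

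**Problem 2 (Previewed Inputs)** *Let $\hat z_i$ depend on the whole input sequence. Find the least memory $L_*$ with which level one can be attained on all of $\mathcal H$.*

We do not require the form $\hat z_i=h_i^Tw_{i-1}$ used in [1]. Our lower bounds therefore cover that form, while our filters use $h_i$ in forming their weight estimates.

### 2.2. Solutions

**Theorem 1 (Solution to Problem 1)** *Assume (3), and let $m=\lceil L/T\rceil$. Then, for every $L$,*

$$\gamma_L^2-1\ \ge\ \frac{\bar h\,(1-\rho^2)}{\pi^2\beta\,(m+1)}\,\rho^{2m-2}\ >\ 0.\tag{4}$$

*Moreover,*

$$\lim_{L\to\infty}\big(\gamma_L^2-1\big)^{T/(2L)}=\frac{\kappa-1}{\kappa+1}.\tag{5}$$

*The upper bound in (5) is achieved by predictors that are linear in the observations and use only the inputs $h_{i-L},\dots,h_i$.*

Thus no real-time scheme, whether based on downdating or not, can both erase old observations and keep the guarantee of LMS on $\mathcal H$. The rate in (5) does not depend on $n$, $\mu$ or $\bar h$. For large $\kappa$, each factor of $e$ in the excess gain eventually costs about $\kappa/4$ blocks of memory.

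**Theorem 2 (Solution to Problem 2)** *Assume (3), and let $m_*=\lceil L_*/T\rceil$. Then*

$$m_*\ \ge\ \max\left\{\frac{\bar h}{\alpha},\ \ \frac\pi2\sqrt\kappa,\ \ \frac\pi2\sqrt{\frac{\kappa}{1-\mu\bar h+2\kappa^{-1/4}}}-\kappa^{1/4}\right\}\tag{6}$$

*and*

$$m_*\ \le\ \frac\pi2\,\frac{\kappa+1}{\sqrt{\kappa(1-\mu\bar h)}}+\frac{38}{\mu\alpha}+11.\tag{7}$$

*The bound (7) is achieved by a linear predictor that stores two weight estimates and previews the inputs only to the end of the current block.*

**Corollary 1 (Square-Root Law)** *Assume (3).*

*(a) If $\mu\bar h\le1/2$, then $L_*$ is within absolute constant factors of $T(\sqrt\kappa+\bar h/\alpha)$.*

*(b) If $\kappa\to\infty$ with $\mu\bar h$ fixed and $\bar h/\alpha=o(\sqrt\kappa)$, then*

$$L_*=(1+o(1))\,\frac\pi2\,T\sqrt{\frac{\kappa}{1-\mu\bar h}} .$$

Part (b) is immediate from (6) and (7). For (a), use (7) with $1/(2\bar h)$ in place of $\mu$, which only strengthens (1). In the other direction, (6) gives $m_*\ge2$, and hence $L_*>Tm_*/2$.

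In the proofs we replace $h_i$ by $\sqrt\mu\,h_i$ and $w$ by $w/\sqrt\mu$. Thus $\mu=1$, the symbols $\alpha,\beta$ stand for the former $\mu\alpha,\mu\beta$, and $|h_i|^2\le\eta$, where $\eta<1$ is the former $\mu\bar h$.

## 3. THE LOWER BOUNDS

### 3.1. Turning Inputs

Let $g(\phi)=(\cos\phi,\sin\phi,0,\dots,0)^T$. Given angles with $\phi_{k+1}=\phi_k\pm\theta$, fill block $k$ with the following inputs, in this order.

1. Multiples of $g(\phi_k)$ of total energy $(\alpha+\beta)/2$. The last of them is $\sqrt\eta\,g(\phi_k)$, and its time is called $t_k$.
2. Multiples of $g(\phi_{k+1})$ of total energy $(\alpha+\beta)/2$.
3. Inputs of total energy $\alpha$ along each of the other $n-2$ coordinates, followed by zeros.

By (3), this can be done with $|h_i|^2\le\eta$. We use the same layout in every block, so $t_{k+1}-t_k=T$. In the first two coordinates, the Gram matrix has eigenvalues $\frac12(\alpha+\beta)(1\pm\rho)$, which equal $\beta$ and $\alpha$. Hence the sequence belongs to $\mathcal H$.

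With $x_k=g(\phi_k+\pi/2)$, we have

$$x_k^Th_i=0\quad(t_{k-1}<i\le t_k),\qquad |x_{k+1}^Th_{t_k}|=\sqrt\eta\,\sin\theta.\tag{8}$$

We write $m=\lceil L/T\rceil$ throughout this section.

### 3.2. Random Turns: Proof of (4)

Suppose that a real-time predictor with memory $L$ has level $\gamma$ on $\mathcal H$. It suffices to treat $\gamma\ge1$, since a smaller level implies level one. Taking $w=0$ and $v=0$ in (1) shows that a zero window produces a zero prediction.

Let $\phi_0=0$, and choose the signs of the turns independently and uniformly. Let $\hat z^{(k)}$ be the response to data equal to $1$ at time $t_k$ and $0$ elsewhere. It vanishes outside $(t_k,t_{k+m}]$. Put

$$Y_{k,l}=\gamma^2h_{t_k}-\sum_{t_k<i\le t_{k+l}}h_i\hat z_i^{(k)},\qquad M_l=x_{k+l}^TY_{k,l}.$$

Since there is no preview, $Y_{k,l}$ is determined by $\phi_0,\dots,\phi_{k+l}$. By (8), $M_{l+1}=x_{k+l+1}^TY_{k,l}$. The conditional mean of $x_{k+l+1}$ is $\rho x_{k+l}$, so

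$$\mathbb E[M_{l+1}\mid\phi_0,\dots,\phi_{k+l}]=\rho M_l .$$

Also $|M_1|=\gamma^2\sqrt\eta\sin\theta$. Therefore

$$\mathbb E|M_m|\ge\gamma^2c,\qquad c=\sqrt\eta\,\rho^{m-1}\sin\theta .$$

Consider the $K$ indices $k=0,\,m+1,\,\dots,\,(K-1)(m+1)$. For some choice of signs, the projections of the vectors $Y_{k,m}$ onto the first two coordinates have lengths summing to at least $\gamma^2cK$. Fix that input.

For a planar vector $y$, the average of $\max(u^Ty,0)$ over planar unit vectors $u$ is $|y|/\pi$. Hence there are a unit vector $u$ and a subset $A$ of these indices with

$$\sum_{k\in A}u^TY_{k,m}\ge\gamma^2cK/\pi .$$

Now let $d$ equal $1$ at the times $t_k$, $k\in A$, and $0$ elsewhere, and let $N=K(m+1)T$. No window contains two nonzero observations, so $\hat z=\sum_{k\in A}\hat z^{(k)}$, even for a nonlinear predictor. Substituting $v_i=d_i-h_i^Tw$ in (1) and expanding gives, for every $w$,

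$$2w^T\sum_{i<N}h_i(\gamma^2d_i-\hat z_i)\le\gamma^2|w|^2+(\gamma^2-1)\sum_{i<N}(h_i^Tw)^2+\gamma^2\sum_{i<N}d_i^2 .$$

The sum on the left is $\sum_{k\in A}Y_{k,m}$. With $w=\pi u/c$, we obtain

$$2\gamma^2K\le\frac{\pi^2}{c^2}\Big(\gamma^2+(\gamma^2-1)\beta K(m+1)\Big)+\gamma^2K .$$

Dividing by $K$ and letting $K\to\infty$ proves (4). ∎

### 3.3. Steady Turns: Proof of (6)

Suppose that memory $L$ and level one are attainable on every input in $\mathcal H$.

**The bound $m\ge\eta/\alpha$.** We may assume $\eta>\alpha$. Let each block consist of the $n$ coordinate vectors in order, each scaled to energy $\alpha$, followed by zeros. In every $(m+1)$st block, raise the energy of the first input to $\eta$. By (3), this sequence is in $\mathcal H$.

Take $w$ to be the first coordinate vector and $v=0$. The errors are square summable, so $\hat z_t\to\sqrt\eta$ along the times $t$ of the raised inputs. The window before such a time has data energy at most $m\alpha$. The same window arises from $w=0$ and a disturbance of that energy. Hence (1) gives $\hat z_t^2\le m\alpha$, and so $\eta\le m\alpha$.

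For the other two bounds, use the input of Section 3.1 with $\phi_k=k\theta$.

**Step 1: reduction to a linear predictor.** This is the minimax argument of robust team theory [8]. Fix $N=(K+1)T$, and let $H$ have rows $h_i^T$, $i<N$. A linear predictor with memory $L$ is a matrix $F$ with $F_{ij}=0$ unless $1\le i-j\le L$. Its error is $(I-F)Hw-Fv$.

Let $(w,v)$ be centered Gaussian with a covariance $\Sigma$ of trace one. The conditional mean of $h_i^Tw$ given the window is linear and has the least mean-square error. Hence $\inf_F\mathbb E|e|^2\le1$ for every $\Sigma$.

The function $\mathbb E|e|^2$ is continuous, convex in $F$ and linear in $\Sigma$, and the set of such $\Sigma$ is compact and convex. Sion's minimax theorem [9] therefore gives $\inf_F\max_\Sigma\mathbb E|e|^2\le1$. The maximum is the squared operator norm of $W=[\,(I-F)H,\ F\,]$. This is at least $\|F\|^2$, so the infimum is attained. Fix an $F$ with $\|W\|\le1$.

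**Step 2: a process with constant covariance.** Let $(\tilde w,\tilde d,\xi)$ be a standard Gaussian vector in $\mathbb R^{n+2N}$, and put

$$\tilde z=(I-F)H\tilde w+F\tilde d+(I-WW^T)^{1/2}\xi .$$

Then $\tilde z$ has identity covariance and $\mathbb E\tilde z_i\tilde d_j=F_{ij}$. Define

$$\nu_i=\tilde d_i-\tilde z_i,\qquad Y_t=\tilde w+\sum_{i\le t}h_i\nu_i .$$

We have $\mathbb E\nu_i^2=2$, and $\mathbb E\nu_i\nu_j=0$ for $|i-j|>L$. Moreover $\mathbb EY_s\tilde d_t=0$ for $s<t$, and

$$\mathbb EY_{t-1}\tilde z_t=\Big(h_t-\sum_iF_{ti}h_i\Big)+\sum_iF_{ti}h_i=h_t .$$

Adding $h_t\nu_t$ therefore changes the covariance by $-2h_th_t^T+2h_th_t^T=0$. Thus every $Y_t$ has covariance $I$.

For $1\le k\le K$, let $u_k=x_k^TY_{t_k}$. By (8), also $u_k=x_k^TY_{t_{k-1}}$. This sequence has three properties.

(i) $\mathbb Eu_k^2=1$ and $\mathbb Eu_ku_{k+1}=\rho$, because both variables are components of $Y_{t_k}$.

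(ii) Since $x_{k+1}-2\rho x_k+x_{k-1}=0$,

$$u_{k+1}-2\rho u_k+u_{k-1}=-x_{k-1}^T(Y_{t_k}-Y_{t_{k-1}}).$$

The right side involves only the $\nu_i$ with $t_{k-1}<i\le t_k$. These variables are therefore uncorrelated at lags in $k$ greater than $m$.

(iii) The variable $\tilde d_{t_k}$ is uncorrelated with $u_l$ for $l\le k$, while $|\mathbb Eu_{k+1}\tilde d_{t_k}|=\sqrt\eta\sin\theta$. Hence $u_{k+1}$ plus any linear combination of earlier terms has variance at least $\eta\sin^2\theta$.

**Step 3: its spectrum.** The measures

$$\frac1K\,\mathbb E\Big|\sum_{k=1}^Ku_ke^{\mathrm ik\omega}\Big|^2\frac{d\omega}{2\pi}$$

are even probability measures on the circle. Let $\sigma$ be a weak limit along a sequence $K\to\infty$. Its Fourier coefficients are the limits of the averaged correlations of $u_k$.

By (ii), the measure $(\cos\omega-\rho)^2d\sigma$ has a density that is a polynomial in $\cos\omega$ of degree at most $m$. Since $\sigma$ is finite, this polynomial is divisible by $(\cos\omega-\rho)^2$. Thus $\sigma$ consists of possible atoms at $\pm\theta$ and a part $\Phi(\omega)\,d\omega/2\pi$, where $\Phi$ is a nonnegative even trigonometric polynomial of degree at most $m-2$.

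We use two classical facts [10].

- Szegő's theorem says that the infimum of $\int|B(e^{\mathrm i\omega})|^2d\sigma$ over polynomials with $B(0)=1$ is $G=\exp\int\log\Phi\,\frac{d\omega}{2\pi}$. Real polynomials suffice, since $\sigma$ is even.
- The Fejér–Riesz theorem, with Jensen's formula, says that if $\Phi\ne0$, then $\Phi=|\sum_{k=0}^{m-2}a_ke^{\mathrm ik\omega}|^2$ for real $a_k$ with $a_0^2=G$.

By (iii), $G\ge\eta\sin^2\theta>0$. In particular $\Phi\neq0$ and $m\ge2$. By (i), $\int(\cos\omega-\rho)\,d\sigma=0$, and the atoms contribute nothing to this integral. Consequently

$$\sum a_k^2\le1,\qquad\sum a_ka_{k+1}=\rho\sum a_k^2,\qquad a_0^2\ge\eta(1-\rho^2).\tag{9}$$

**Step 4: an extremal inequality.** Let $r\ge0$, $\psi=\pi/(m+r)$ and $b_k=\sin((m-1-k)\psi)$. Then $b_k>0$ for $0\le k\le m-2$, $b_{m-1}=0$, and $b_{k-1}+b_{k+1}=2b_k\cos\psi$. Summing

$$2a_ka_{k+1}\le a_k^2\frac{b_{k+1}}{b_k}+a_{k+1}^2\frac{b_k}{b_{k+1}}$$

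over $0\le k\le m-3$ gives

$$2\sum a_ka_{k+1}\le2\cos\psi\sum a_k^2-\frac{b_{-1}}{b_0}\,a_0^2 .$$

For $r=0$ this is Fejér's inequality. Since $\sin x/x$ decreases on $(0,\pi)$,

$$\frac{b_{-1}}{b_0}=\frac{\sin r\psi}{\sin(r+1)\psi}\ge\frac r{r+1}.$$

Together with (9), this yields $\cos\psi\ge\rho+\frac{r}{2(r+1)}\eta(1-\rho^2)$. Hence

$$\Big(\frac{\pi}{2(m+r)}\Big)^2\le\tan^2\frac\psi2=\frac{1-\cos\psi}{1+\cos\psi}\le\frac1\kappa\Big(1-\eta\,\frac r{r+1}\,\frac\kappa{\kappa+1}\Big).$$

The choices $r=0$ and $r=\kappa^{1/4}$ give the remaining two bounds in (6). ∎

## 4. THE FILTERS

### 4.1. A Bank of Estimates

The usual analysis of LMS tracks the squared error of a single weight estimate. We divide this quantity among estimates of different ages. The oldest estimate makes the prediction, and only the youngest receives the new observation.

For positive semidefinite $C$ and $D$, write $C\to_hD$ if

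$$C\preceq D+hh^T\preceq I.\tag{10}$$

**Lemma 1** *Let $C_1\preceq\dots\preceq C_p$ and $D_1\preceq\dots\preceq D_p$, with $C_j\to_hD_j$. Put $C_0=D_0=0$ and $C_{p+1}=D_{p+1}=I$. These matrices and $h$ determine a linear map $(a_0,\dots,a_p,d)\mapsto(a'_0,\dots,a'_p,\hat z)$ such that, for all $w$,*

$$\sum_{j=0}^p|w-a'_j|^2_{D_{j+1}-D_j}+(h^Tw-\hat z)^2\le\sum_{j=0}^p|w-a_j|^2_{C_{j+1}-C_j}+(d-h^Tw)^2.\tag{11}$$

*The observation $d$ enters only $a'_p$, and $a'_j$ does not depend on $a_0,\dots,a_{j-1}$.*

**Proof.** Let $\Delta_j=D_j+hh^T-C_j\succeq0$ for $0\le j\le p$, and let $\dagger$ denote the pseudoinverse. Set $b_p=a_p$ and, for $j=p-1,\dots,0$,

$$a_j'=b_j=(C_{j+1}-C_j+\Delta_{j+1})^\dagger\big((C_{j+1}-C_j)a_j+\Delta_{j+1}b_{j+1}\big).$$

Then set

$$\hat z=h^Tb_0,\qquad a'_p=(I-D_p)^\dagger\big((I-D_p-hh^T)a_p+hd\big).$$

A nonnegative quadratic function of $w$, with quadratic part $|w|_A^2$ and minimizer $b$, is at least $|w-b|_A^2$. Since $C_{j+1}-C_j+\Delta_{j+1}=D_{j+1}-D_j+\Delta_j$, this gives, for $j<p$,

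$$|w-a'_j|^2_{D_{j+1}-D_j}+|w-b_j|^2_{\Delta_j}\le|w-a_j|^2_{C_{j+1}-C_j}+|w-b_{j+1}|^2_{\Delta_{j+1}} .$$

Since $I-C_p=(I-D_p-hh^T)+\Delta_p$, it also gives

$$|w-a'_p|^2_{I-D_p}+|w-b_p|^2_{\Delta_p}\le|w-a_p|^2_{I-C_p}+(d-h^Tw)^2 .$$

Add these inequalities and use $\Delta_0=hh^T$. ∎

We call the first sum on the right of (11) the *stored energy*. Applying the lemma with $h=0$ and $d=0$ lets us raise the matrices $C_j$, keeping them ordered and at most $I$, without increasing the stored energy.

Within a block, we number the inputs $h_0,\dots,h_{T-1}$ and write $S_t=\sum_{j<t}h_jh_j^T$ and $R=S_T$.

### 4.2. Real-Time Inputs: Proof of (5)

By (4), only the upper bound remains. Fix $\epsilon>0$ with $\lambda=(1+\epsilon)^T\rho^2<1$. We first construct two sequences of matrices that satisfy (10) along a block.

*A sequence starting from $I$.* Let $\vartheta=\min\{1,(1-\eta)/(2\beta)\}$, and put

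$$P_0=I,\qquad P_{t+1}=I-h_th_t^T-\vartheta S_t .$$

Then $\frac{1-\eta}2I\preceq P_t\preceq I-\vartheta S_t$. Hence $P_t\to_{h_t}P_{t+1}$ and $P_T\preceq(1-\vartheta\alpha)I$.

*A faster sequence for small matrices.* Let $\tau=2/(\alpha+\beta)$ and $G_t=(1+\epsilon)^t(I-\tau S_t)^2$. Then $G_0=I$, $G_t\preceq(1+\epsilon)^TI$ and $G_T\preceq\lambda I$. The inequality $|x+y|^2\le(1+\epsilon)|x|^2+(1+1/\epsilon)|y|^2$ gives

$$G_t\preceq G_{t+1}+(1+\epsilon)^T(1+1/\epsilon)\tau^2\eta\;h_th_t^T .$$

Hence there is an $s_*\in(0,1)$, independent of the inputs, with $s_*G_t\preceq\frac{1-\eta}2I$ and $s_*G_t\to_{h_t}s_*G_{t+1}$.

Let $\Gamma_t(s)$ be the piecewise linear function that takes the values $0$, $s_*G_t$ and $P_t$ at $s=0$, $s_*$ and $1$. Let $f(s)$ similarly take the values $0$, $\lambda s_*$ and $1-\vartheta\alpha$. Because (10) is a convex condition,

$$\Gamma_0(s)=sI,\qquad\Gamma_t(s)\to_{h_t}\Gamma_{t+1}(s),\qquad\Gamma_T(s)\preceq f(s)I .$$

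Also $\Gamma_t(s)$ is nondecreasing in $s$ and depends only on $h_0,\dots,h_{t-1}$.

Put $s_0=1$ and $s_{l+1}=f(s_l)$. The function $f$ is continuous and satisfies $0<f(s)<s$ on $(0,1]$. Thus $s_l$ decreases to zero, and $s_l^{1/l}\to\lambda$.

The filter holds estimates $a_0,\dots,a_p$, initially zero. In each block it does the following.

1. At each time, it applies Lemma 1 with $C_j=\Gamma_t(s_{p-j})$ and $D_j=\Gamma_{t+1}(s_{p-j})$, for $1\le j\le p$.
2. At the end of the block, it raises these matrices to $s_{p+1-j}I$. The weight of $a_0$ is now $s_p$.
3. It replaces $a_0$ by the least-squares estimate $\ell=R^{-1}\sum_th_td_t$ from this block.
4. It replaces the list of estimates by $(\bar a,a_2,\dots,a_p,0)$, where $\bar a$ is the mean of $\ell$ and $a_1$ with weights $s_p$ and $s_{p-1}-s_p$.

Step 3 increases the stored energy by at most $s_p|w-\ell|^2\le(s_p/\alpha)\sum_tv_t^2$. Step 4 restores the weights needed at the start of a block, and by convexity it does not increase the stored energy. The initial stored energy is $|w|^2$. Summing (11) therefore proves (1) with $\gamma^2=1+s_p/\alpha$.

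By induction, during block $k$ the estimate $a_j$ depends only on inputs and observations from blocks $k-p+j,\dots,k$. The memory is thus at most $(p+1)T$. Taking $p=\lfloor L/T\rfloor-1$ shows that the upper limit in (5) is at most $\sqrt\lambda$. Let $\epsilon\to0$. ∎

### 4.3. Previewed Inputs: Proof of (7)

We now take $p=1$ and drive the single matrix $C_1$ from $I$ exactly to zero. For $c,c'\in[0,1]$, write $c\Rightarrow c'$ if every block satisfying (2) admits matrices

$$cI=P_0\to_{h_0}P_1\to_{h_1}\cdots\to_{h_{T-1}}P_T\preceq c'I.\tag{12}$$

**Lemma 2 (Time Reversal)** *If $c\Rightarrow c'$, then $1-c'\Rightarrow1-c$.*

**Proof.** Let $\tilde P_t$ satisfy (12) for the reversed block $\tilde h_t=h_{T-1-t}$. Put $P_0=(1-c')I$ and

$$P_{t+1}=I-\tilde P_{T-t}-h_th_t^T .$$

The relation $\tilde P_{T-t-1}\to_{h_t}\tilde P_{T-t}$ gives $0\preceq P_{t+1}\preceq I-\tilde P_{T-t-1}$. Also $P_0\preceq I-\tilde P_T$. Hence

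$$P_t\preceq I-\tilde P_{T-t}=P_{t+1}+h_th_t^T\preceq I$$

for every $t<T$, and $P_T\preceq(1-c)I$. ∎

Define

$$X=\frac1{\sqrt{1-\eta}\,\sin\theta},\qquad\frac1{\varphi_0}=X+\frac6\alpha+2,\qquad\delta=\frac{3\varphi_0^2}\alpha .$$

Then $\varphi_0\le1/3$, $\delta\le\varphi_0/2$ and $\varphi_0^2(X^2+1/\alpha)\le1$.

**Lemma 3 (Progress in One Block)** *For $\pi/4\le\psi\le\pi/2$,*

$$\cos^2\psi\ \Rightarrow\ \cos^2\min\{\psi+\varphi_0-\delta,\ \pi/2\}.$$

**Proof.** The case $\psi=\pi/2$ is trivial. Otherwise put $\varphi=\min\{\varphi_0,\pi/2-\psi\}>0$.

**Step 1: paths.** A *path* on a Euclidean space $E$ consists of linear maps $Y_t:E\to\mathbb R^n$ and linear functionals $c_t$, with $Y_{t+1}=Y_t-h_tc_t$, such that

$$|Y_{t+1}\xi|^2_{(I-h_th_t^T)^{-1}}\le B_{t+1}(\xi)\qquad(\xi\in E,\ 0\le t<T),\tag{13}$$

where $B_t(\xi)=|\xi|^2-\sum_{j<t}c_j(\xi)^2$. Expanding shows that (13) is equivalent to

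$$\big(c_t(\xi)-h_t^TY_t\xi\big)^2\le(1-|h_t|^2)\big(B_t(\xi)-|Y_t\xi|^2\big).\tag{14}$$

An inequality of this kind underlies the parametrization of optimal filters in [2].

Suppose that $Y_0$ is a contraction on $E$, and that a path starting from $Y_0$ is given on a subspace. Then the path extends to $E$. Indeed, by induction the right side of (14) is a positive semidefinite form on $E$. The Hahn–Banach theorem then extends the functional $c_t-h_t^TY_t$ so that (14) holds on all of $E$.

**Step 2: a path that starts at zero.** We claim that $\|S_tR^{-1}\|\le1/\sin\theta$. Let $u=S_tR^{-1}y$. From $S_tR^{-1}S_t\preceq S_t$ we get

$$u^TR^{-1}u\le u^TR^{-1}y\le|R^{-1}u|\,|y| .$$

From $(R^{-1}-\beta^{-1}I)(\alpha^{-1}I-R^{-1})\succeq0$ we get the Kantorovich inequality

$$u^TR^{-1}u\ge\frac{\alpha\beta|R^{-1}u|^2+|u|^2}{\alpha+\beta}\ge\sin\theta\,|R^{-1}u|\,|u| .$$

These two inequalities prove the claim.

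Take $E=\mathbb R^n\times\mathbb R^n$ and $Y_0(y,z)=y$. For a matrix $Q$ with $\|Q\|\le\sin\varphi$, set $c_t(0,z)=h_t^TR^{-1}Qz$, so that $Y_t(0,z)=-S_tR^{-1}Qz$. This is a path on $\{0\}\times\mathbb R^n$, because

$$|Y_{t+1}(0,z)|^2_{(I-h_th_t^T)^{-1}}+\sum_{j\le t}c_j(0,z)^2\le(X^2+1/\alpha)|Qz|^2\le|z|^2 .$$

By Step 1, it extends to $E$. Each extension has $Y_T(y,z)=Ay-Qz$ for some $A$ with $\|A\|\le1$. Let $\mathcal A(Q)$ be the set of matrices $A$ obtained in this way.

**Step 3: aligning $Q$ with $A$.** The paths on $E$ with this $Y_0$ form a compact convex set. Hence $\mathcal A$ has nonempty convex values and a closed graph. Define

$$\tau(A)=\min\{\tan\varphi,\ \sin\varphi/\|A\|\},\qquad\tau(0)=\tan\varphi .$$

Kakutani's theorem [11] states that a set-valued self-map of a nonempty compact convex set in Euclidean space, with closed graph and nonempty convex values, has a fixed point. Apply it to $A\mapsto\mathcal A(\tau(A)A)$ on the unit ball of matrices. We obtain a path with $Y_T(y,z)=A(y-\tau z)$, where $\tau=\tau(A)$.

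Since $Y_T$ is a contraction, $\|A\|\le(1+\tau^2)^{-1/2}$. If $\tau<\tan\varphi$, then

$$\sin\varphi=\tau\|A\|\le\frac{\tau}{\sqrt{1+\tau^2}}<\sin\varphi,$$

which is impossible. So $Q=A\tan\varphi$.

**Step 4: restriction.** Restrict this path to the vectors $(\xi\cos\psi,\xi\sin\psi)$. This gives a path on $\mathbb R^n$ with

$$Y_0=I\cos\psi,\qquad Y_T=\frac{\cos(\psi+\varphi)}{\cos\varphi}A .$$

We bound its remaining budget $B_T$ from below. Fix a unit vector $\xi$, let $r=|A\xi|/\cos\varphi$, and write $c=(c_0,\dots,c_{T-1})$. Condition (13) and the formula of Step 2 give, respectively,

$$|c(\xi\cos\varphi,-\xi\sin\varphi)|\le\sqrt{1-r^2},\qquad|c(0,\xi)|\le\frac{r\sin\varphi}{\sqrt\alpha}.$$

Now $(\cos\psi,\sin\psi)=a(\cos\varphi,-\sin\varphi)+b(0,1)$, where $a=\cos\psi/\cos\varphi<1$ and $b=\sin(\psi+\varphi)/\cos\varphi$. Since $\psi\ge\pi/4$,

$$\frac{b^2}{1-a^2}=\frac{\sin(\psi+\varphi)}{\sin(\psi-\varphi)}\le\frac{1+\tan\varphi}{1-\tan\varphi}\le3 .$$

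The triangle and Cauchy–Schwarz inequalities therefore give

$$|c(\xi\cos\psi,\xi\sin\psi)|^2\le1-r^2+\frac{b^2}{1-a^2}\,\frac{r^2\sin^2\varphi}\alpha\le1-(1-\delta)r^2 .$$

Thus the restricted path satisfies

$$|Y_T\xi|^2\le\frac{\cos^2(\psi+\varphi)}{1-\delta}\,B_T(\xi).\tag{15}$$

**Step 5: from the path to matrices.** For the restricted path, define positive semidefinite matrices by

$$u^TP_tu=\sup_\xi\big(2u^TY_t\xi-B_t(\xi)\big).$$

Then $P_0=I\cos^2\psi$, and (13) gives $P_{t+1}\preceq I-h_th_t^T$. The expression being maximized at time $t$ exceeds the one at time $t+1$ by

$$2(u^Th_t)c_t(\xi)-c_t(\xi)^2\le(u^Th_t)^2 .$$

Hence $P_t\to_{h_t}P_{t+1}$. By (15), $P_T\preceq\frac{\cos^2(\psi+\varphi)}{1-\delta}I$.

If $\varphi<\varphi_0$, this bound is zero. Otherwise $\pi/4\le\psi+\varphi_0\le\pi/2$, and since $\delta\le1/6$,

$$\cos^2(\psi+\varphi_0-\delta)\ge(1+\sin2\delta)\cos^2(\psi+\varphi_0)\ge\frac{\cos^2(\psi+\varphi_0)}{1-\delta}.$$

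This proves the lemma. ∎

**The filter.** Let $q=\lceil\pi/(4(\varphi_0-\delta))\rceil$. Lemma 3 leads from $1/2$ to $0$ in $q$ blocks, and Lemma 2 then leads from $1$ to $1/2$ in $q$ blocks. The intermediate scalars do not depend on the inputs. So, in each block, the matrices can be found by solving the linear matrix inequalities (12) with that block's inputs alone.

Divide time into epochs of $2q$ blocks, and start with $a_0=a_1=0$. In each epoch, apply Lemma 1 with $p=1$ along these matrices, raising $P_T$ to its scalar bound after every block. The stored energy is $|w-a_0|^2$ at the start of the epoch and $|w-a_1|^2$ at its end. Then replace $(a_0,a_1)$ by $(a_1,0)$ and repeat.

Summing (11) proves level one. The estimate $a_1$ depends only on the current epoch, and $a_0$ only on the current and previous epochs. The memory is therefore at most $4qT$.

Finally, $\delta\le\varphi_0/2$ gives $1/(\varphi_0-\delta)\le1/\varphi_0+6/\alpha$. Hence

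$$4q\le\pi\Big(X+\frac{12}\alpha+2\Big)+4 .$$

Since $\sin\theta=2\sqrt\kappa/(\kappa+1)$, undoing the normalization gives (7). ∎

## 5. EXAMPLES

Table 1 evaluates (6) and (7) for $n=2$, $\bar h=\alpha=1$, $\mu=1/2$ and $T=\kappa+3$.

| $\kappa$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|
| Lower bound on $m_*$ | 178 | 2062 | 21684 |
| Upper bound on $m_*$ | 309 | 2308 | 22301 |

Table 1: Blocks of memory needed for level one with preview.

The assumption $n\ge2$ cannot be dropped. For one weight, the normalized recursion $P_{i+1}=\max(P_i-h_i^2,0)$ satisfies (10) without preview. It leads from $1$ to $0$ within $\lceil1/(\mu\alpha)\rceil$ blocks, in the original units. The epoch construction then gives a real-time predictor with level one and memory $2T\lceil1/(\mu\alpha)\rceil$. The obstruction in Theorem 1 is therefore invisible in scalar examples.

## 6. CONCLUSION

For two or more weights, under (2), (3) and $\mu\bar h<1$, finite memory is compatible with the exact robustness of LMS when the inputs can be previewed, and incompatible with it when they cannot. One block of preview already achieves the leading term in Corollary 1(b).

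These are worst-case statements over general input vectors, as in [1]. We have not determined the corresponding limits for inputs restricted to a tapped delay line, nor the least computational cost of attaining the bounds.
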